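# Topology-Independent Density Classification: One Bit per Agent Suffices on Every Infinite Finitely Generated Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** In density classification, each agent of an infinite network starts with a binary label that has been flipped independently with probability below 1/2. The agents must recover the true label with a local rule and one bit of memory each. Bušić, Fatès, Mairesse and Marcovici posed this problem on countable groups and solved it on lattices of dimension at least two and on regular trees. This paper determines all the groups on which it can be solved: a countable group has a two-state probabilistic cellular automaton that classifies the density if and only if it is not locally finite. This includes the infinite finitely generated torsion groups, which contain no infinite cyclic subgroup from which a solution could be inherited. The construction works for every rational threshold, and its error bound depends on the network only through the maximal degree. It runs a weighted mean, which needs no particular geometry, on a vanishing population of tokens stored in the agents' own bits.

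## I. Introduction

A basic task in decentralized learning is to agree on a label when some agents hold a poisoned copy of it. Density classification is this task with the least possible resources. An agent stores one bit, which is at once its input, its memory and its output. All agents, poisoned or not, apply the same local rule at every iteration. They have no identifiers and no iteration counter.

Bušić, Fatès, Mairesse and Marcovici [2] formulated the problem on an arbitrary countable group. The initial bits are independent Bernoulli($p$) variables. One seeks a probabilistic cellular automaton, or a finite-range particle system, whose law converges to all ones for every $p>1/2$ and to all zeros for every $p<1/2$. They gave solutions on $\mathbb Z^2$ and on regular trees, and showed that a solution passes from a subgroup to the whole group. This covers the groups containing $\mathbb Z^2$ or a nonabelian free group. They singled out $\mathbb Z$ as a difficult case.

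However, no solution on $\mathbb Z$ can finish the problem, because it transfers only to groups with an element of infinite order. The Grigorchuk group [3] and the infinite Burnside groups have no such element. A complete answer needs a mechanism that is indifferent to the topology.

Peng, Li, Vlaski and Ling [1] identified such a mechanism in decentralized gradient descent. When poisoned agents follow the protocol, the error of majority-dominant aggregators is governed by the local contamination rate. The error of the doubly stochastic weighted mean is governed by the global rate, on any connected network. A weighted mean needs memory, and in density classification all memory must eventually be erased. Our main observation is that **the weighted mean keeps its value while almost all of its memory is deleted, provided that the deletions never look at the data**. It leads to the following results.

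**C1)** Every infinite finitely generated group has a two-state probabilistic cellular automaton that classifies the density. A countable group has one if and only if it is not locally finite.

**C2)** The threshold $1/2$ can be replaced by any rational number in $(0,1)$. No symmetry between the labels is used.

**C3)** The range of the rule and its error bound are uniform over all networks of a given maximal degree. If the rule may vary from agent to agent, the result holds on every infinite connected graph of bounded degree.

### A. Related Works

On finite rings, no two-state automaton classifies all configurations [4]. Solutions of relaxed versions use conservation of the number of ones, together with a change of rule [5] or with randomness [6]. On $\mathbb Z$, the paper [2] gives a solution with a second tape and conjectures that three two-state rules are classifiers. Taati [7] proves this for two of them when $p$ is near 0 or 1. Our theorem applies to $\mathbb Z$ as to any other group, but says nothing about those particular rules.

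With additional states, majority can be computed on any finite connected graph by quantized or interval consensus [8], [9]. Steps T5 and T6 below are a version of these protocols. Our estimate for the minority uses the comparison with non-interacting walks that is familiar from two-type annihilation [10]. Step T3 is a threshold coalescence, of the kind studied on lattices in [11].

Hellouin de Menibus and Sablik [12] construct automata on $\mathbb Z$ in which the random initial configuration seeds computing zones of vanishing density, which write their output on the remaining cells. Under hypotheses on the limit measures, they also remove the auxiliary states. We borrow this outline, but their construction relies on dividing the line into segments. Our storage scheme is a superimposed code [13] built from a Sidon-type set [14].

From [1] we take the principle of relying on doubly stochastic mixing and letting poisoned data take part in it. No theorem of [1] is needed. We know of no earlier density classifier on a torsion group.

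### B. A Motivating Example

The Grigorchuk group is infinite and is generated by four involutions, three of which form a subgroup of order four with the identity. Its Cayley graph therefore has degree four and is partitioned into cliques of four agents.

Let each agent be poisoned with probability $\delta$, and let all agents repeatedly take the majority of their closed neighborhoods. With probability $\delta^4$, a given clique is entirely poisoned. Each of its members then sees at least four wrong labels among five, so the clique never recovers. Moreover, every element has finite order, so no rule can be imported from a line, a lattice or a free group. This raises the question:

> ***Which topologies allow one-bit agents to correct every global contamination rate below one half?***

## II. Problem Formulation

Let $\mathcal G=(\mathcal W,\mathcal E)$ be an infinite connected undirected graph with degrees at most $\Delta$. Write $B(w,\rho)$ for the ball of radius $\rho$ around agent $w$. The state at iteration $k$ is $x^k\in\{0,1\}^{\mathcal W}$.

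**Definition 1 (Local rule).** A local rule of range $\rho$ is a family of functions $\varphi_w:\{0,1\}^{B(w,\rho)}\to[0,1]$. Given the past, the bits $x_w^{k+1}$ are independent and equal 1 with probability $\varphi_w(x^k)$. On a Cayley graph, the rule is *homogeneous* if $\varphi_w(x)=\varphi((x_{wg})_{|g|\le\rho})$ for a single function $\varphi$, where $|g|$ is the word length.

Homogeneous rules are the probabilistic cellular automata of [2].

Fix a threshold $\theta=a/b$ with integers $0<a<b$. For i.i.d. Bernoulli($p$) initial bits, the correct label is $y=1$ if $p>\theta$ and $y=0$ if $p<\theta$. A rule *classifies the density at $\theta$* if $\mathbb P(x_w^k\ne y)\to0$ for all $w$ and all $p\neq\theta$. The problem of [2] is the case $\theta=1/2$, where the global contamination rate is $\min\{p,1-p\}$.

We use the symmetric, doubly stochastic mixing matrix
$$
Q(w,v)=\frac1{2\Delta}\ \text{ for neighbors } w,v,\qquad Q(w,w)=1-\frac{\deg w}{2\Delta}.
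$$
We first describe a token system, and then store it in the bits.

**Tokens.** Put $\kappa=102$ and $J=18\kappa$. A token has a *charge* in $\{-a,\dots,b-a\}$ and an *opinion* in $\{0,1\}$. Each agent holds a list of at most $\kappa$ tokens, and is *occupied* if the list is nonempty. An occupied agent also holds an *instruction*
$$
(\pi,d_1,\dots,d_\kappa)\in\Omega:=S_\kappa\times\{1,\dots,2\Delta\}^\kappa .
$$
Each agent numbers its neighbors, using a fixed order of the generators on a Cayley graph. With a radius $r$ specified below, one iteration consists of the following steps.

- **T1 (Shuffle).** A list of length $n$ is sorted by the keys $\pi(1),\dots,\pi(n)$.
- **T2 (Move).** The $i$-th token goes to neighbor number $d_i$, or stays if there is no such neighbor. Each agent lists the staying tokens first and then the arrivals by neighbor number, preserving their order otherwise.
- **T3 (Truncate).** Each agent keeps its first $\kappa$ tokens.
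- **T4 (Clear).** Simultaneously, each agent $w$ with more than $J$ occupied agents in $B(w,4r)$ deletes its tokens.
- **T5 (Cancel).** While a list has charges of both signs, its first positive token gives one unit to its first negative token.
- **T6 (Vote).** In a list with a positive charge, all opinions become 1. In a list with a negative charge, all opinions become 0.

Each occupied agent then draws a new uniform instruction. With uniform instructions and no deletions, the expected total charges of the agents evolve by the weighted mean $\zeta\mapsto Q\zeta$.

**Records.** The data of an occupied agent form a *record* of $L=(\kappa-1)+\kappa b+\kappa+(|\Omega|-1)$ bits, read as follows.

- The list length is one plus the number of ones among the first $\kappa-1$ bits.
- Next come $\kappa$ blocks of $b$ *charge bits*. The $i$-th charge is the number of ones in the $i$-th block, minus $a$.
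- The next $\kappa$ bits are the opinions.
- In a fixed enumeration of $\Omega$, the index of the instruction is the position of the first one among the last $|\Omega|-1$ bits, or $|\Omega|$ if there is none.

Every bit string is a valid record. To write a list, we use a fixed string representing it, and set the $j$-th instruction bit to 1 independently with probability $1/(|\Omega|-j+1)$. This makes the instruction uniform.

**Storage.** Put $M=(L+1)(2J+1)$ and $r=8\cdot3^M$. Note that $JM\le r$.

**Lemma 1.** *Each agent $w$ can be assigned distinct agents $c_1(w),\dots,c_M(w)\in B(w,r)$, called its cells, so that the sets $C(w)=\{c_i(w):i\le M\}$ satisfy $|C(w)\cap C(v)|\le2$ for $v\ne w$. On a Cayley graph, one can take $c_i(w)=wg_i$ for fixed elements $g_i$.*

Split $C(w)$ into consecutive groups $C_0(w),\dots,C_L(w)$ of $2J+1$ cells. For a set $F$ of agents, write $C(F)=\bigcup_{v\in F}C(v)$.

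Given any configuration $x$, let $F(x)$ be the set of agents $w$ such that $x=1$ on $C_0(w)$. Let $O(x)$ consist of those $w\in F(x)$ for which
$$
|F(x)\cap B(w,4r)|\le J\quad\text{and}\quad\{z\in B(w,3r):x_z=1\}\subseteq C(F(x)). \tag{1}
$$
For $w\in O(x)$ and $1\le j\le L$, the $j$-th *record cell* of $w$ is the first cell of $C_j(w)$ outside $C(F(x)\setminus\{w\})$. It exists because the other members of $F(x)$ cover fewer than $2J$ cells of $w$. All record cells are distinct. To *read* $x$ is to declare $O(x)$ occupied, with the records found in these cells.

> **Algorithm 1: One iteration, from $x^k$ to $x^{k+1}$**
>
> 1. **Simulate.** Read $x^k$ and apply T1–T6. Let $O'$ be the new occupied set.
> 2. **Paint.** If $B(z,7r)$ contains tokens read from $x^k$, and they all have the same opinion, set the bit of $z$ to that opinion. Other bits keep their values.
> 3. **Blank.** Set all bits within distance $5r$ of $O'$ to 0.
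> 4. **Erase.** Set to 0 every connected component of ones that has at most $r$ agents.
> 5. **Write.** For each $w\in O'$, set $C_0(w)$ to 1 and write the new record in the record cells of $w$, computed with $O'$ in place of $F(x)$.

There is no initialization phase. The initial tokens are those that happen to be readable in the random configuration $x^0$.

## III. Convergence Analysis

**Assumption 1 (Network).** The graph $\mathcal G$ is infinite and connected, with degrees at most $\Delta$.

**Assumption 2 (Labels).** The bits $x^0_w$ are i.i.d. Bernoulli($p$), with $0<p<1$ and $p\ne\theta$.

The cases $p\in\{0,1\}$ are trivial, since both constant configurations have $O(x)=\emptyset$ and are fixed. Below, $c$ and $C$ denote positive constants that depend only on $\Delta,a,b,p$ and may change from line to line. The algorithm does not depend on $p$.

### A. Main Results

The first step is to show that the bits simulate the tokens exactly, and that the accidental initial tokens are an unbiased sample of the labels.

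**Lemma 2.** *Under Assumptions 1 and 2, the following hold.*

*(a) Algorithm 1 is a local rule of range $16r$, homogeneous on a Cayley graph. Reading $x^{k+1}$ always returns $O'$ and the records that were written.*

*(b) Let $\bar x^0$ be $x^0$ with all charge bits of all records set to 0. It determines the initial list lengths, opinions and instructions. Given $\bar x^0$, the initial charges are i.i.d., with mean $\mu:=b(p-\theta)$ and variance at most $b$.*

Let $\eta_k(w)$ be the number of tokens at $w$ at iteration $k$, and let $\zeta_k(w)$ be their total charge.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every agent $o$ and every $K\ge16$.*

*(i) For every $k\ge0$ and every finitely supported $f:\mathcal W\to\mathbb R$,*
$$
\mathbb E\Big(\sum_w f(w)\big(\zeta_k(w)-\mu\eta_k(w)\big)\Big)^2\le b\kappa\sum_w f(w)^2. \tag{2}
$$

*(ii) The expected number of tokens at $o$ at iteration $K$ with opinion $1-y$ is at most $CK^{-1/48}$.*

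*(iii) $\mathbb E\,\eta_K(o)\le CK^{-1/(9\kappa)}$.*

*(iv) With probability at least $1-C/\log\log K$, agent $o$ is occupied at some iteration in $[K-\lfloor K^{1/50}\rfloor,K-1]$.*

Inequality (2) is the robustness of the weighted mean in this setting. The charge per token stays centered at $\mu$, however many tokens have been deleted and whatever the topology. The absence of any bias term is what allows one rule to handle $p$ arbitrarily close to $\theta$.

Parts (ii)–(iv) separate two time scales. Tokens become rare, but wrong tokens become rare much faster. The last token to pass an agent is therefore likely to be correct.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$
\sup_{w\in\mathcal W}\mathbb P(x_w^K\ne y)\le\frac{C}{\log\log K}\qquad(K\ge16).
$$
*In particular, for every rational $\theta\in(0,1)$, every infinite finitely generated group has a two-state probabilistic cellular automaton that classifies the density at $\theta$.*

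**Remark 1.** The convergence is in probability, as required in [2]. The rule is randomized and its range is very large. We do not claim almost sure fixation or an optimal rate.

### B. Lower Bounds of Learning Errors

A group is *locally finite* if each finite subset generates a finite subgroup. On such a group, two instances on opposite sides of the threshold cannot be reliably distinguished.

**Theorem 3.** *Consider a probabilistic cellular automaton, or a finite-range particle system in the sense of [2], on a locally finite group. Let $H$ be the subgroup generated by its neighborhood. For $0<p_0<\theta<p_1<1$, every agent $w$ and every time $k$,*
$$
\mathbb P_{p_0}(x_w^k=1)+\mathbb P_{p_1}(x_w^k=0)\ge p_0^{|H|}.
$$

Theorems 2 and 3 together give a complete classification, summarized in Table I.

**Corollary 1.** *Let $\theta\in(0,1)$ be rational. A countable group has a two-state probabilistic cellular automaton that classifies the density at $\theta$ if and only if it is not locally finite.*

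| Groups | Threshold | Guarantee | Source |
|---|---|---|---|
| Containing $\mathbb Z^2$ or a nonabelian free group | $1/2$ | All $p\ne1/2$ | [2] |
| $\mathbb Z$ | $1/2$ | $p$ near 0 or 1 | [7] |
| Not locally finite | Any rational $\theta$ | All $p\neq\theta$ | Corollary 1 |
| Locally finite | Any | Impossible | Theorem 3 |

*Table I. Two-state density classification on countable groups.*

## IV. Conclusion

Local finiteness is the only obstruction to density classification on a countable group. The solution averages poisoned and regular labels together by doubly stochastic mixing, and deletes its own memory slowly and without regard to the data. It remains open whether a deterministic rule, or a rule with almost sure fixation, exists on every infinite finitely generated group.

## Appendix A. Proofs of Lemmas 1 and 2

### Proof of Lemma 1

On a Cayley graph, choose $g_i$ with $|g_i|=3^i$. A common cell $wg_i=vg_j$ of distinct agents gives $w^{-1}v=g_ig_j^{-1}$ with $i\neq j$. If $l=\max\{i,j\}$, then
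$$
2\cdot3^{l-1}\le|w^{-1}v|\le4\cdot3^{l-1}.
$$
These intervals are disjoint, so $w$ and $v$ determine $l$. Each of the cases $i=l$ and $j=l$ then determines the other index. There are thus at most two common cells.

On a general graph, put $n=2\cdot3^M$ and take a maximal set of centers at pairwise distances greater than $2n$. Assign each agent to a nearest center. Each resulting part is finite and has diameter at most $4n=r$ in $\mathcal G$. It contains a ball of radius $n$, so its size $N$ exceeds $n$.

Identify the part with $\mathbb Z/N\mathbb Z$ and set $c_i(w)=w+3^i$. The differences $3^i-3^j$ with $i\ne j$ are distinct and nonzero modulo $N$. Hence the cells of an agent are distinct, and two agents share at most one cell. ∎

### Proof of Lemma 2

**(a)** Reading at an agent uses the bits within distance $5r$, so the outcome of T1–T6 uses those within $9r+1$. The result of blanking uses the bits within $14r+1$. Whether a component has more than $r$ agents can be decided within distance $r$ of any of its members. Writing uses the new lists within distance $3r$. The range is therefore at most $16r$.

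The only random outputs are the instruction bits, which are independent. On a Cayley graph, every step commutes with left translations.

We next observe that
$$
C_0(v)\not\subseteq C(O')\qquad\text{for all } v\notin O'. \tag{3}
$$
Indeed, the agents of $O'$ sharing a cell with $v$ lie in $B(v,2r)$, and hence within $4r$ of one another. By T4 there are at most $J$ of them. They cover at most $2J$ of the $2J+1$ cells of $C_0(v)$.

Write $x'=x^{k+1}$. Record cells avoid all the groups $C_0(w)$ with $w\in O'$, so $O'\subseteq F(x')$. Fix $w\in O'$. Because of blanking, all ones of $x'$ in $B(w,5r)$ lie in $C(O')$. By (3),
$$
F(x')\cap B(w,4r)=O'\cap B(w,4r).
$$
Thus $w$ satisfies (1), and its record is read from the cells in which it was written.

Conversely, let $v\in O(x')$. By (1), the ball $B(v,3r)$ contains at most $JM\le r$ ones. Suppose some $z\in C_0(v)$ lies outside $C(O')$. Then $z$ carries a one that survived erasing, so it belongs to a component of more than $r$ ones. Writing affects only blanked cells and leaves these ones in place. Hence $B(z,r)\subseteq B(v,2r)$ contains more than $r$ ones, a contradiction. Therefore $C_0(v)\subseteq C(O')$, and (3) gives $v\in O'$.

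**(b)** Let $\tilde x$ differ from $x$ only on record cells of $x$. We claim that $F(\tilde x)=F(x)$.

Record cells avoid $C_0(v)$ for $v\in F(x)$, so $F(x)\subseteq F(\tilde x)$. Suppose $v\in F(\tilde x)\setminus F(x)$. Then $C_0(v)$ contains a record cell of some $w\in O(x)$, so $C_0(v)\subseteq B(w,3r)$. Every one of $\tilde x$ in this ball is a one of $x$ or a record cell, and so lies in $C(F(x)\cap B(w,4r))$. By (1), this set covers at most $2J$ cells of $v$, a contradiction.

Condition (1) involves only $F(x)$ and the bits outside $C(F(x))$. Hence the occupied set and the record cells are also unchanged. In particular, $\bar x^0$ determines the set $Z$ of cells holding charge bits, and all other fields of the records.

Fix a finite set $S$ of agents and a measurable set $A$ of configurations. By the claim, the event $\{S\subseteq Z,\ \bar x^0\in A\}$ does not depend on the bits $x^0_S$, so it is independent of them. Thus, given $\bar x^0$, the bits on $Z$ are i.i.d. Bernoulli($p$). Each charge has the law of $\mathrm{Bin}(b,p)-a$. ∎

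## Appendix B. Proof of Theorem 1

By Lemma 2, we may work with the token system. We draw independent uniform instructions for all agents at all iterations $k\ge1$, and use them where needed. The instructions at iteration 0 come from $x^0$ and need not be uniform.

From iteration 1 on, tokens make independent steps with law $Q$. We extend the trajectory of a deleted token by further independent steps, and call the result its *free path*. Given the token lists up to any iteration $t\geq 1$, the subsequent free paths are independent random walks. By enlarging $C$, it suffices to treat large $K$.

### Standard estimates

**(F1)** For $\tau\ge1$, we have $Q^\tau(w,v)\le C\tau^{-1/2}$, and hence $\sum_vQ^\tau(w,v)^2\le C\tau^{-1/2}$.

We recall the usual proof to show that the constant depends only on $\Delta$. Let $f=Q^n(w,\cdot)$, $\sigma_n=\|f\|_2^2$ and $h=\max f\ge\sigma_n$. At most $2/h$ agents have $f>h/2$. So a path of at most $2/h$ edges joins a maximizer to an agent with $f\le h/2$. Since $0\preceq Q\preceq I$, Cauchy–Schwarz along this path gives
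$$
\sigma_n-\sigma_{n+1}\ge\langle f,(I-Q)f\rangle\ge\frac1{2\Delta}\cdot\frac{h^3}{8}\ge\frac{\sigma_n^3}{16\Delta}.
$$
Thus $\sigma_n^{-2}\ge1+n/(8\Delta)$. Applying Cauchy–Schwarz to $Q^{\lfloor\tau/2\rfloor}Q^{\lceil\tau/2\rceil}$ proves (F1).

**(F2)** Let $N$ be a sum of independent indicators with means $p_i$, and put $\lambda=\sum_i p_i$. Then $\mathbb P(N\ge j)\le\lambda^j$ and $\mathbb P(N\ge1)\ge1-e^{-\lambda}$. The total variation distance between $N$ and $\mathrm{Poi}(\lambda)$ is at most $\sum_i p_i^2$ [15].

**(F3)** Place finitely many balls independently in bins, with occupancies $N_v$. If each $g_v$ is nondecreasing with values in $[0,a_v]$, then $X=\sum_v g_v(N_v)$ satisfies
$$
\mathbb P(|X-\mathbb EX|\ge t)\le2\exp\Big(-2t^2\Big/\sum_va_v^2\Big).
$$
This is Hoeffding's inequality for negatively associated variables [16]. The balls need not be identically distributed.

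### Part (i)

Let $\mathcal D$ be generated by $\bar x^0$ and the components $d_1,\dots,d_\kappa$ of all instructions at iterations $k\ge1$. It determines all list lengths, and the way T2–T4 move and delete list positions.

Condition on $\mathcal D$. Call a random charge vector $q$, indexed by list positions, *balanced* if
$$
\mathbb E\Big(\sum_i f_i(q_i-\mu)\Big)^2\le b\sum_if_i^2
$$
for every finitely supported $f$. We prove by induction that the vector after each shuffle is balanced.

The first shuffle is determined by $\mathcal D$, so the initial case follows from Lemma 2(b). Steps T2–T4 only reindex and delete coordinates, which preserves the property.

Let $q$ be the balanced vector after T4, let $q'$ be the vector after T5, and let $\Pi$ be the next shuffle. Restrict attention to the finitely many lists that meet the support of $f$. The permutation $\Pi$ is independent of $q$ and uniform on the group of permutations preserving each of these lists.

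A transfer of one unit from $q_i>0$ to $q_j<0$ replaces a vector by a convex combination of itself and its image under the transposition $(i\,j)$. Hence $q'=\sum_\sigma\gamma_\sigma\,\sigma q$, a convex combination over the same group, with coefficients depending on $q$. For any convex $\Phi$,
$$
\mathbb E_\Pi\Phi(\Pi q')\le\sum_\sigma\gamma_\sigma\,\mathbb E_\Pi\Phi(\Pi\sigma q)=\mathbb E_\Pi\Phi(\Pi q).
$$
The vector $\Pi q$ is balanced, because permuting $f$ preserves its norm. Taking $\Phi(q)=(\sum_if_i(q_i-\mu))^2$ shows that $\Pi q'$ is balanced.

Finally, shuffling preserves the total charge of each list. Choosing $f$ constant on each list gives (2). ∎

### Part (ii)

Assume $\mu>0$. The case $\mu<0$ follows by exchanging signs and opinions throughout.

For a class $\mathcal B$ of tokens at iteration $t$, with counts $\eta^{\mathcal B}_t$, define the weighted mean
$$
m_t(\mathcal B)=\sum_wQ^{K-t}(o,w)\,\mathbb E\,\eta_t^{\mathcal B}(w)\le\kappa,\qquad 1\le t\le K.
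$$
Since $Q$ is symmetric, this quantity is conserved when the tokens follow their free paths.

Let $U_t$, $V_t$ and $W_t$ be the weighted means of the positive tokens, the negative tokens and the tokens with opinion 0. Charges only move toward zero, so $U_t$ and $V_t$ are nonincreasing.

**A meeting estimate.** Let $\mathcal B$ contain no positive token, and let $t+\tau\le K$. Put
$$
\alpha=Q^\tau\eta_t^+,\qquad\beta=Q^\tau\eta_t^{\mathcal B},\qquad\nu=Q^\tau(\zeta_t-\mu\eta_t),
$$
where $\eta_t^+$ counts the positive tokens. By (2) and (F1), $\mathbb E\,\nu(w)^2\le C\tau^{-1/2}$. Since every charge is at most $b$, we have $b\alpha\ge Q^\tau\zeta_t\ge\mu\beta-|\nu|$. Therefore
$$
b\alpha\beta\ge\frac\mu2\beta^2-\frac{\nu^2}{2\mu}.
$$

Let $A_w$ be the event that the free paths of a positive token and of a token of $\mathcal B$, both classified at iteration $t$, are at $w$ at iteration $t+\tau$. The two classes are disjoint and $\alpha,\beta\le\kappa$. So, by (F2), the conditional probability of $A_w$ is at least
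$$
(1-e^{-\alpha(w)})(1-e^{-\beta(w)})\ge c\,\alpha(w)\beta(w).
$$
Jensen's inequality now gives
$$
\sum_wQ^{K-t-\tau}(o,w)\,\mathbb P(A_w)\ge c\,m_t(\mathcal B)^2-C\tau^{-1/2}. \tag{4}
$$

**Negative charges.** Let $\mathcal B$ be the negative tokens. No list has both signs after T5. So, on $A_w$, at least one of the two tokens has been deleted or has charge zero by iteration $t+\tau$. By (4),
$$
(U_t+V_t)-(U_{t+\tau}+V_{t+\tau})\ge cV_K^2-C\tau^{-1/2}.
$$
Sum over $\lfloor K^{1/3}/2\rfloor$ consecutive windows of length $\tau=\lfloor K^{2/3}\rfloor$ ending at $K$. The left sides sum to at most $\kappa$, so $V_K\le CK^{-1/6}$.

Here $V_K$ is the expected number of negative tokens at $o$ at iteration $K$. Since $o$ and $K$ are arbitrary, it follows that
$$
V_t\le Ct^{-1/6}\qquad(1\le t\le K). \tag{5}
$$

**Wrong opinions.** For $K/2\le t<t'\le K$, let $W_{t,t'}\le W_t$ be the weighted mean at iteration $t'$ of the tokens with opinion 0 at both $t$ and $t'$. An opinion changes from 1 to 0 only in a list containing a negative token. Hence, by (5),
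$$
W_{t'}\le W_{t,t'}+\kappa\sum_{s=t+1}^{t'}V_s\le W_{t,t'}+C(t'-t)K^{-1/6}. \tag{6}
$$

Let $\mathcal B$ be the tokens with opinion 0. By T6, none of them is positive. On $A_w$, one of the following holds at iteration $t+\tau$:

- the positive token has been deleted or has charge zero;
- the other token has been deleted or has opinion 1.

Thus (4) gives
$$
(U_t-U_{t+\tau})+(W_t-W_{t,t+\tau})\ge cW_t^2-C\tau^{-1/2}.
$$
Take $n=\lfloor K^{1/24}\rfloor$, $\tau=\lfloor K^{1/12}\rfloor$ and $t_j=K-j\tau$. Summing and using (6), we obtain
$$
c\sum_{j=1}^nW_{t_j}^2\le\kappa+Cn\big(\tau^{-1/2}+\tau K^{-1/6}\big)\le C.
$$
So some $j$ has $W_{t_j}\le Cn^{-1/2}$. By (6) again,
$$
W_K\le Cn^{-1/2}+Cn\tau K^{-1/6}\le CK^{-1/48}.\qquad∎
$$

### Part (iii)

We prove a stronger statement, which is also needed for part (iv).

A *capped system* starts from any configuration with at most $\kappa$ tokens per agent. At each step, given the past, its tokens make independent moves with law $Q$. Some tokens are then deleted, in any way that does not look at future moves and leaves at most $\kappa$ per agent.

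**Lemma 3.** *In a capped system, consider the tokens just after the $t$-th move, before deletions. For every $w$, their expected number at $w$ is at most $Ct^{-1/(9\kappa)}$. The probability that $B(w,4r)$ contains at least $J$ of them is at most $Ct^{-2}$.*

*Proof.* Assume $t$ is large. Put $n=\lfloor t^{1/9}\rfloor$, $\tau=\lfloor t/(n+1)\rfloor$ and $t_j=t-(n+1-j)\tau$ for $0\le j\le n$. Let $\eta_s$ denote the counts after the deletions of step $s$, and put $\lambda_j=Q^\tau\eta_{t_j}\le\kappa$.

Condition on the past at $t_j$. Let $N_v$ count the tokens present at $t_j$ whose free paths are at $v$ at time $t_j+\tau$. This is a sum of independent indicators with total mean $\lambda_j(v)$, each of mean at most $C\tau^{-1/2}$. For $j<n$, the cap gives
$$
\lambda_{j+1}(w)\le\sum_vQ^\tau(w,v)\min\{\kappa,N_v\}.
$$
Define $\psi(\lambda)=\mathbb E\min\{\kappa,\mathrm{Poi}(\lambda)\}$. Apply (F2) to the conditional mean of the right side, and (F3) with (F1) to its fluctuation. This yields
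$$
\lambda_{j+1}\le Q^\tau\psi(\lambda_j)+e_j,\qquad\sup_w\|e_j(w)\|_{L^J}\le C\tau^{-1/4}. \tag{7}
$$

The function $\psi$ is nondecreasing and 1-Lipschitz. On $[0,\kappa]$ it satisfies
$$
\psi(\lambda)\le\lambda-\mathbb P(\mathrm{Poi}(\lambda)=\kappa+1)\le\lambda-c\lambda^{\kappa+1}.
$$
Let $\ell_0=\kappa$ and $\ell_{j+1}=\psi(\ell_j)$. Then $\ell_{j+1}^{-\kappa}\ge\ell_j^{-\kappa}+c$, so $\ell_n\le Cn^{-1/\kappa}$. By (7),
$$
(\lambda_{j+1}-\ell_{j+1})^+\le Q^\tau(\lambda_j-\ell_j)^++|e_j|.
$$
Minkowski's inequality and induction give
$$
\sup_w\|\lambda_n(w)\|_{L^J}\le Cn^{-1/\kappa}+Cn\tau^{-1/4}\le Ct^{-1/(9\kappa)}.
$$
Since $t_n+\tau=t$, the first claim follows. By (F2), the probability in the second claim is at most
$$
\mathbb E\Big(\sum_{v\in B(w,4r)}\lambda_n(v)\Big)^J\le Ct^{-J/(9\kappa)}=Ct^{-2}.\qquad∎
$$

From iteration 1 on, our token system is a capped system. This proves part (iii). ∎

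### Part (iv)

Put
$$
\tau=\lfloor K^{1/50}\rfloor,\qquad I=[K-\tau,K-1],\qquad s=\Big\lfloor\frac{\log\log K}{4\log\Delta}\Big\rfloor,\qquad u=K^{-1/101}.
$$
We find many initially isolated tokens whose free paths visit $o$ during $I$, and show that one of them survives. The $o(1)$ terms below depend only on $K,\Delta,a,b,p$.

**Isolated tokens.** Let $\mathcal S$ be the set of agents $w$ that, at iteration 1, hold exactly one token and are the only occupied agent in $B(w,2s+4r)$.

The event $\{w\in\mathcal S\}$ is determined by $x^0$ on $B(w,2s+14r)$. This ball has at most
$$
D:=\Delta^{2s+14r+1}\le C\sqrt{\log K}
$$
agents. The event occurs if the ball is zero except for $C_0(w)$ and a record at $w$ describing one token that is instructed to stay. Hence
$$
\mathbb P(w\in\mathcal S)\ge\varrho:=\min\{p,1-p\}^D=K^{-o(1)}.
$$
Each such event is independent of all but at most $D^2$ of the others.

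Let $h(w)$ be the probability that a walk at $w$ at iteration 1 visits $o$ during $I$. By double stochasticity, the expected number of such visits, summed over $w$, equals $\tau$. Given that a visit occurs, the expected number is at most $\sum_{j<\tau}Q^j(o,o)\le C\sqrt\tau$. Therefore
$$
h_*:=\sum_wh(w)\ge c\sqrt\tau.
$$

The variable $Y=\sum_{w\in\mathcal S}h(w)$ has mean at least $\varrho h_*$ and variance at most $D^2h_*$. By Chebyshev's inequality, except with probability $K^{-1/100+o(1)}$,
$$
uY\ge u\varrho h_*/2\ge K^{1/100-1/101-o(1)}. \tag{8}
$$

**Marking.** Part (iv) concerns only the counts $(\eta_k)_{k\ge1}$. They form a Markov chain in which tokens move independently and the new counts are a fixed function of the arrival counts. Its law does not depend on which $\kappa$ tokens T3 keeps, as long as the choice does not look at future moves.

We may therefore mark each token of $\mathcal S$ independently with probability $u$, and let T3 keep marked tokens in preference to unmarked ones.

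Condition on $\eta_1$, and assume (8). Let $N$ count the marked tokens whose free paths visit $o$ during $I$. It is a sum of independent indicators with mean $uY$, so
$$
\mathbb P(N<uY/2\mid\eta_1)\le\frac4{uY}. \tag{9}
$$

**Survival.** Fix a token of $\mathcal S$. Condition also on its being marked and on its entire free path $(\gamma_k)$.

It is deleted by T3 on arrival at $\gamma_k$ only if at least $\kappa$ other marked free paths are there at iteration $k$. Their number is a sum of independent indicators, with mean at most $u$ by double stochasticity. By (F2), such a deletion occurs before iteration $K$ with probability at most $Ku^\kappa=K^{-1/101}$.

It is deleted by T4 on arrival at $\gamma_k$ only if at least $J$ other tokens arrive in $B(\gamma_k,4r)$. Isolation makes this impossible for $k-1\le s$. Under our conditioning, the other tokens form a capped system. By Lemma 3, the probability of such a deletion is at most $\sum_{t>s}Ct^{-2}\le C/s$.

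Let $N'$ count those of the $N$ tokens that are deleted before iteration $K$. We have shown that
$$
\mathbb E[N'\mid\eta_1]\le\big(C/s+K^{-1/101}\big)\,uY.
$$
By Markov's inequality,
$$
\mathbb P(N'\ge uY/2\mid\eta_1)\le C/s. \tag{10}
$$
By (8)–(10), we have $N>N'$ with probability at least $1-C/\log\log K$. In that case $o$ is occupied at some iteration in $I$. ∎

## Appendix C. Proof of Theorem 2

Fix an agent $o$ and let $I=[K-\lfloor K^{1/50}\rfloor,K-1]$. Consider three events.

1. Agent $o$ is occupied at some iteration in $I$.
2. No agent of $B(o,6r)$ is occupied at iteration $K$.
3. At every iteration in $I$, all tokens in $B(o,8r)$ have opinion $y$.

By Theorem 1(iv), (iii) and (ii), the probability that one of them fails is at most
$$
\frac{C}{\log\log K}+CK^{-1/(9\kappa)}+CK^{1/50-1/48}\le\frac C{\log\log K}.
$$

Suppose all three hold. Let $k\le K$ be the last iteration at which $B(o,6r)$ contains an occupied agent. Then $k\in I$.

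Consider the passage from $x^k$ to $x^{k+1}$. Every $z\in B(o,r)$ has a token within distance $7r$, and all such tokens have opinion $y$. So painting sets all of $B(o,r)$ to $y$. The new occupied agents are farther than $6r$ from $o$, so blanking and writing do not touch this ball. Erasing does not change it either. This is clear for $y=0$, and for $y=1$ the ball is connected and has more than $r$ agents.

In each later iteration up to $K$, painting can only assign $y$ within $B(o,r)$, and the other steps leave the ball unchanged for the same reasons. Hence $x_o^K=y$.

For a finitely generated group, apply this to any Cayley graph. The rule is homogeneous by Lemma 2(a). ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

**Theorem 3.** The subgroup $H$ is finite, and the coset $wH$ evolves without reference to the other agents. Let $g$ be the probability that $x_w^k=1$ when this coset starts from all ones. Then
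$$
\mathbb P_{p_0}(x_w^k=1)+\mathbb P_{p_1}(x_w^k=0)\ge p_0^{|H|}g+p_1^{|H|}(1-g)\ge p_0^{|H|}.\qquad∎
$$

**Corollary 1.** Theorem 3 excludes locally finite groups. Any other countable group contains an infinite finitely generated subgroup $H$. As in [2, Proposition 2], apply the automaton of Theorem 2 for $H$ at every element of the group. Each coset $wH$ then evolves as a copy of the system on $H$, so the error at every agent tends to zero. ∎
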